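# Exact High-SNR Asymptotics of Synchronous Prediction for PAM Signals with Analytic Roll-Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kolmogorov-Szegö formula for cyclostationary signals gives the geometric mean of the prediction errors over a cycle, so it only bounds their average from below. This paper determines each error, up to a factor that tends to one at high signal-to-noise ratio (SNR), for pulse-amplitude modulation in white noise. We assume a roll-off $0<\alpha<1/2$, any real number $T>1+2\alpha$ of samples per symbol, a folded spectrum bounded above and below, and a transition band with a zero-free analytic continuation, as in raised-cosine pulses. At every timing phase, the error is asymptotic to the bound times a ratio of two theta functions, whose argument drifts linearly with $\ln\mathrm{SNR}$. The ratio of the time-averaged error to the bound therefore oscillates without a limit for rational $T$, and tends to a constant above one for irrational $T$. The causal filtering error and the synchronous gain follow. We also obtain elementary limits for the square-root raised cosine with full roll-off and even $T$, except at one timing phase, where the ratio diverges.

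## I. Introduction

The statistics of a digitally modulated signal repeat at the symbol rate. A receiver that knows the symbol clock can exploit this with time-varying filters [1]. To assess such a receiver, one needs the smallest error attainable by filters of unconstrained length.

For stationary signals, the Kolmogorov-Szegö formula gives this limit for prediction. Riba and Vilà-Insa [2], [3] extended it to cyclostationary (CS) signals through their Karhunen-Loève (KL) spectrum, and used it to quantify the gain of synchronous processing at high SNR. Their expression is a lower bound on the minimum mean squared error (MMSE). It does not tell how the error is distributed over the cycle, nor how far its average lies above the bound. It also requires an integer period. Sampling incommensurate with the symbol rate is set aside in [3], although it is known to affect other fundamental limits [4].

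The obstacle is a classical one. The individual errors are the Cholesky pivots of a multivariate prediction error matrix. Wiener and Masani [5] found the determinant of that matrix, but no comparable formula is available for its entries [6]. High-SNR studies of noisy prediction have accordingly relied on scalar formulas [7] or on determinants [8].

We obtain the individual errors for a class of pulse-amplitude modulation (PAM) signals that contains the usual pulses. The method is to construct a nearly optimal predictor, and to certify it by applying the same construction to the inverse covariance.

Several of the tools come from approximation theory. Oscillating factors governed by Szegö kernels of multiply connected domains go back to Widom [9], and theta functions appear in a similar way in [10]. The combination of a phase function, a global approximation and a local Airy approximation is that of nonlinear steepest descent [11]. Corrections by a $\bar\partial$ equation are used in [12]. The free boundary of Section III is related to Stahl's minimal sets [13]. To our knowledge, the resulting prediction formulas are new.

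The main contributions are the following:

- For the pulses of Section II-C, with $0<\alpha<1/2$ and real $T>1+2\alpha$, we find the prediction error at every instant up to a factor $1+o(1)$ (Theorem 1).
- For the same signals, we obtain the exact gap between the MMSE and the KL bound, under both commensurate and incommensurate sampling. We deduce the synchronous gain and the causal filtering error.
- For the full roll-off example of [3] with even period, we find the gap in elementary form, and identify the timing phase at which it is unbounded (Theorem 2).

Section II presents the model, and Section III defines the constants that enter the results. Sections IV and V treat prediction and filtering, and Section VI evaluates a particular case. The longer proofs are in the Appendix.

*Notation:* The imaginary unit is $\mathrm j$ and the conjugate is $\cdot^*$. Complex frequency is $s=f+\mathrm jy$, in cycles per symbol. We write $a\asymp b$ if $a/b$ lies between two positive constants. The symbol $o(1)$ refers to $\mathrm{SNR}\to\infty$ with the pulse and $T$ fixed.

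## II. Preliminary definitions and background

### A. Signal model

We observe
$$x(n)=d(n)+z(n),\qquad d(n)=\sum_{k\in\mathbb Z}a(k)\,\mathrm b(\tau_n-k),\qquad \tau_n\triangleq\frac{n-n_0}{T}. \tag{1}$$
The symbols $a(k)$ are zero-mean, uncorrelated and of unit power. The noise is white, uncorrelated with the symbols, and has power $1/\mathrm{SNR}$. The timing offset $n_0$ is real and known. The pulse has unit energy, and its spectrum $\mathrm B(f)$ vanishes for $|f|>(1+\alpha)/2$. The process is CS for rational $T$ and almost CS otherwise. We set
$$K\triangleq T\cdot\mathrm{SNR},\qquad m(f)\triangleq\sum_q|\mathrm B(f+q)|^2 .$$

Let $e(n)$ be the least mean squared error of a linear predictor of $x(n)$ from its infinite past, and let $\mathrm{MMSE}_{\mathrm p}$ be its time average.

A prediction error filter $\sum_{l\ge0}A_l^*x(n-l)$ is described by $A(s)=\sum_{l\geq0}A_l\mathrm e^{\mathrm j2\pi ls/T}$. This function belongs to the Hardy space $H^2$ of the half-cylinder $\{y>0\}/T\mathbb Z$, and $A(\infty)=A_0$. Parseval's theorem gives
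$$e(n)=\frac1K\inf_{A(\infty)=1}\Big\{\int_0^T|A|^2\mathrm df+K\int_0^1\Big|\sum_q\mathrm B^*(f+q)\mathrm e^{-\mathrm j2\pi q\tau_n}A(f+q)\Big|^2\mathrm df\Big\}. \tag{2}$$

### B. The KL bound

Define
$$G\triangleq\frac1{\mathrm{SNR}}\exp\Big(\frac1T\int_0^1\ln\big(1+Km(f)\big)\mathrm df\Big). \tag{3}$$
For integer $T=P$, this is the log-determinant expression of [3, Th. 4]. The Wiener-Masani formula [5] states that
$$\prod_{n=1}^{P}e(n)=G^P, \tag{4}$$
so that $\mathrm{MMSE}_{\mathrm p}\ge G$.

### C. Admissible pulses

Let $\eta\triangleq\frac12\min(1,T-1)$ and assume
$$0<\alpha<\eta,\qquad\textit{i.e.}\qquad 0<\alpha<\tfrac12,\quad T>1+2\alpha. \tag{5}$$
With $f_\pm\triangleq(1\pm\alpha)/2$, one period of the frequency axis consists of the passband $(-f_-,f_-)$, the transition bands $I\triangleq(f_-,f_+)$ and $I-1$, and the stopband $(f_+,T-f_+)$.

We call the pulse *admissible* if:

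1. The folded spectrum $m$ lies between two positive constants.
2. On $I$, the vector $(\mathrm B^*(f),\mathrm B^*(f-1))$ is pointwise proportional to $(p_1(f),p_2(f))$, where $p_1,p_2$ are holomorphic near the half-strip $\{|f-\frac12|\le\eta,\ y\ge0\}$.
3. Neither $p_1$ nor $p_2$ vanishes in that half-strip for $y>0$. Moreover, $p_1\neq0$ on $[f_-,f_+)$ and $p_2\ne0$ on $(f_-,f_+]$.

For the square-root raised cosine, $p_1$ and $p_2$ are the cosine and sine of $\pi(s-f_-)/(2\alpha)$. Raised-cosine and trapezoidal spectra are also admissible. Admissibility is preserved by a strictly minimum-phase FIR channel, and by coloring the symbols with a spectrum bounded above and below.

## III. The theta function of a roll-off

The results involve three constants that depend only on $(\alpha,T)$. They are defined on the slit half-strip
$$\Omega_\ell\triangleq\{0<f<T/2,\ y>0\}\setminus\{\tfrac12+\mathrm jy:\ 0<y\le\ell\}.$$
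Let $U_\ell$ be the bounded harmonic function on $\Omega_\ell$ that equals $y$ on the slit and $0$ on the rest of the boundary.

**Lemma 1** *(Height of the slit).* Under (5), exactly one $\ell>0$ satisfies
$$\partial_yU_\ell(f_-)+\partial_yU_\ell(f_+)=1. \tag{6}$$

*Proof:* See Appendix A. ∎

Fix this $\ell$. Let $\lambda(s)$ map $\Omega_\ell$ conformally onto a rectangle $(0,\frac12)\times(0,M)$, sending $(0,\frac12)$ to the bottom, the two sides of the slit to the right side, and $(\frac12,\frac T2)$ to the top. This determines $M$.

Let $v$ be the sum of the Poisson kernels of $\Omega_\ell$ with poles at $f_-$ and $f_+$. It is positive and harmonic, equals $y/(\pi|s-f_\pm|^2)+O(1)$ near the poles, and vanishes on the rest of the boundary and at infinity. We define
$$\kappa\triangleq\frac1{2\pi}\int_\ell^\infty v(\tfrac12+\mathrm jy)\,\mathrm dy>0,$$
$$\Theta(u)\triangleq\sum_{k\in\mathbb Z}\mathrm e^{-2\pi M(k+u)^2},\qquad R(u)\triangleq\frac{\Theta(u)}{\Theta(u-1/T)}. \tag{7}$$
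The function $\Theta$ is even, has period one, and decreases strictly on $[0,\frac12]$.

## IV. Asymptotic prediction performance

**Theorem 1** *(Prediction error at every instant).* Assume (5), and let the pulse be admissible. There is a constant $u_*$, depending only on the pulse and $T$, such that
$$\boxed{\;e(n)=G\,\frac{\Theta(\tau_n+\kappa\ln K+u_*)}{\Theta(\tau_{n-1}+\kappa\ln K+u_*)}\,\big(1+o(1)\big)\;} \tag{8}$$
uniformly in $n\in\mathbb Z$ and $n_0\in\mathbb R$.

*Proof:* See Appendices B and C. ∎

The error thus has a ripple over the symbol interval that persists as the noise vanishes. Its shape depends only on $\alpha$ and $T$, since the pulse enters only through $G$ and $u_*$. Raising the SNR moves the ripple in the same way as a change of timing.

To average (8), let $\bar u\triangleq\kappa\ln K+u_*-n_0/T$ and
$$\Lambda(u)\triangleq\begin{cases}\dfrac1P\displaystyle\sum_{k=0}^{P-1}R(u+k/P),&T=P/P'\text{ in lowest terms},\\[2mm] \displaystyle\int_0^1R(u')\,\mathrm du',&T\text{ irrational}.\end{cases}$$

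**Corollary 1** *(Gap to the KL bound).* Under the hypotheses of Theorem 1,
$$\mathrm{MMSE}_{\mathrm p}=G\,\Lambda(\bar u)\,\big(1+o(1)\big). \tag{9}$$
For every fixed timing offset, the ratio $\mathrm{MMSE}_{\mathrm p}/G$ stays bounded as $\mathrm{SNR}\to\infty$. It converges if and only if $T$ is irrational. If $T\ne2$, its lower limit exceeds one.

*Proof:* By (2), $e(n)$ is a continuous function of $\tau_n$ modulo one. Averaging (8) over the periodic or equidistributed sequence $\tau_n$ gives (9).

The values of $R$ being averaged have geometric mean one. Hence $\Lambda(u)\ge1$, with equality only if $\Theta$ is constant on the corresponding points. Since $\Theta$ takes each value at most twice per period, equality requires $T=2$.

For rational $T$, the complex zeros of $\Theta$ have real part $\frac12$ modulo one. The $P$ terms of $\Lambda$ therefore have distinct poles, and $\Lambda$ is not constant. As $\kappa>0$, the ratio has no limit. ∎

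### A. Synchronous gain

The best time-invariant predictor has the Kolmogorov-Szegö error of the time-averaged spectrum,
$$\mathrm{MMSE}_{\mathrm p,\mathrm{WSS}}=\frac1{\mathrm{SNR}}\exp\Big(\frac1T\int_{\mathbb R}\ln\big(1+K|\mathrm B|^2\big)\mathrm df\Big).$$
For the square-root raised cosine, $m=1$ and the integral equals $(1+\alpha)\ln K-\alpha\ln16+o(1)$. Under (5), the synchronous gain is therefore
$$\zeta_{\mathrm p}\triangleq\frac{\mathrm{MMSE}_{\mathrm p}}{\mathrm{MMSE}_{\mathrm p,\mathrm{WSS}}}=\Lambda(\bar u)\Big(\frac{16}{T\cdot\mathrm{SNR}}\Big)^{\alpha/T}\big(1+o(1)\big).$$

### B. Full roll-off

The example studied in [3] has $\alpha=1$, which lies outside (5). Its behavior is different.

**Theorem 2** *(Full roll-off).* Let $\mathrm B(f)=\cos(\pi f/2)$ for $|f|<1$, let $T=P$ be an even integer, and fix $n_0$. If $n_0-P/4\notin\mathbb Z$, then
$$\frac{e(n)}G\to\frac{4\sin^2\pi(\tau_n-\frac14)}{|2\sin\pi(n_0-\frac P4)|^{2/P}},\qquad \frac{\mathrm{MMSE}_{\mathrm p}}G\to\frac{2}{|2\sin\pi(n_0-\frac P4)|^{2/P}}. \tag{10}$$
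If $n_0-P/4\in\mathbb Z$, then $\mathrm{MMSE}_{\mathrm p}/G$ grows at least as a constant times $\mathrm{SNR}^{1/(P(P-1))}$.

*Proof:* See Appendix D. ∎

At zero offset, the bound is thus asymptotically exact for $P=2$. For $P=4$ and $P=8$, which are also plotted in [3], the MMSE decays more slowly than the bound by a power of the SNR.

## V. Asymptotic filtering performance

Given $x(n)$, estimating $d(n)$ is equivalent to estimating $z(n)$. The latter is uncorrelated with the past, and its covariance with the innovation of $x(n)$ is $1/\mathrm{SNR}$. The causal linear filtering error at time $n$ is therefore
$$\frac1{\mathrm{SNR}}-\frac1{\mathrm{SNR}^2\,e(n)}. \tag{11}$$
Let $\mathrm{MMSE}_{\mathrm c}$ be its time average.

**Corollary 2** *(Causal filtering).* Under the hypotheses of Theorem 1,
$$1-\mathrm{SNR}\cdot\mathrm{MMSE}_{\mathrm c}=\frac{\Lambda(-\bar u)}{\mathrm{SNR}\cdot G}\big(1+o(1)\big)\asymp\mathrm{SNR}^{-1/T}.$$

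*Proof:* Insert (8) in (11), use $1/R(u)=R(1/T-u)$, and average. ∎

This differs from the law proportional to $\ln\mathrm{SNR}/\mathrm{SNR}$ in [3], which rests on a continuous-time identity. In discrete time, (11) never exceeds $1/\mathrm{SNR}$.

## VI. Numerical illustration

For $T=2$, the domain $\Omega_\ell$ is symmetric about $f=\frac12$ and the constants are explicit. Let $S\triangleq\sinh\pi\ell$ and $S_0\triangleq\sin(\pi\alpha/2)$. On the left half of the domain,
$$v=\operatorname{Re}\frac{\mathrm j\sin(\pi\alpha)\sqrt{\cosh^2\pi\ell-\sin^2\pi s}}{\sqrt{S^2+S_0^2}\,\big(\sin^2\pi s-\cos^2\frac{\pi\alpha}2\big)},$$
as its boundary values and its pole show. By (13) below, equation (6) becomes
$$\frac{2\sin\pi\alpha}{\pi\sqrt{S^2+S_0^2}}\int_0^S\frac{\sqrt{S^2-r^2}}{(r^2+S_0^2)\sqrt{1+r^2}}\,\mathrm dr=1. \tag{12}$$

The conformal map satisfies $\sin\pi s=\operatorname{sn}(2\mathsf K\lambda)$, with modulus $\operatorname{sech}\pi\ell$ and complete elliptic integrals $\mathsf K,\mathsf K'$. Hence $M=\mathsf K'/\mathsf K$, and Landen's transformation gives $\Theta(0)/\Theta(\frac12)=\mathrm e^{\pi\ell}$. It follows that $R$ ranges over $[\mathrm e^{-\pi\ell},\mathrm e^{\pi\ell}]$, and that $\Lambda=(R+1/R)/2$ ranges over $[1,\cosh\pi\ell]$.

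Solving (12) numerically gives the following limiting values.

| $\alpha$ | $S$ | Range of $e(n)/G$ | Range of $\mathrm{MMSE}_{\mathrm p}/G$ |
|---|---|---|---|
| 0.22 | 0.67 | ±2.7 dB | 0 to 0.8 dB |
| 0.35 | 1.36 | ±4.8 dB | 0 to 2.3 dB |

With two samples per symbol, the bound is approached by choosing the timing so that $\bar u\equiv\frac14$ modulo $\frac12$. This timing depends on the SNR.

## VII. Conclusions

For admissible PAM signals satisfying (5), the KL bound has the right order at high SNR for every timing phase and every sampling ratio. The missing factor is a ratio of theta functions, which fixes the prediction error, the causal filtering error and the synchronous gain.

We have not obtained a rate of convergence in (8). Apart from Theorem 2, roll-offs $\alpha\ge1/2$ and sampling ratios $T\le1+2\alpha$ are not covered. Neither are transition bands without a zero-free continuation.

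## Appendix

### A. Proof of Lemma 1 and properties of the phase function

*1) The phase function.* Take any $\ell>0$ and let $s_*\triangleq\frac12+\mathrm j\ell$. Let $\Sigma$ be the half-cylinder, including $\infty$, with slits of height $\ell$ removed at $f=\pm\frac12$. It is simply connected. Superscripts $-$ and $+$ denote limits from the left and right of a slit.

Let $F$ be holomorphic with $\operatorname{Re}F=-v$. By reflection in the vertical sides, it extends to $\Sigma$, and we normalize $F(\infty)=0$. It then has a primitive $H$ on $\Sigma$. We choose $H$ so that $H(-s^*)=H(s)^*$ and $h\triangleq\operatorname{Re}H$ equals $1$ on the passband.

Since $h_f=-v$, the bounded function $h$ is locally constant on the real axis and drops by one at each of $f_\pm$. Near $s_*$, Schwarz reflection shows that $F$ is holomorphic in $(s-s_*)^{1/2}$. Its derivative in that variable is nonzero by Hopf's lemma.

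Let $\Delta(y)\triangleq h^+-h^-$ on the slit at $\frac12$. Then $\Delta(\ell)=\Delta'(\ell)=0$ and $\Delta''=v_f^+-v_f^->0$. Hence $\Delta>0$ on $[0,\ell)$, and
$$\Delta(0)=\int_0^\ell y\,(v_f^+-v_f^-)\,\mathrm dy=\partial_yU_\ell(f_-)+\partial_yU_\ell(f_+). \tag{13}$$
The last equality is the symmetry of Green's function.

*2) Proof of Lemma 1.* For $\ell<\ell'$, the difference $U_{\ell'}-U_\ell$ is positive on $\Omega_{\ell'}$. It is at most $\ell'$ times the harmonic measure of the added segment. So (13) is continuous and strictly increasing in $\ell$. It tends to zero with $\ell$, because $0\le U_\ell\le\ell$.

On each side of $f=\frac12$, the function $U_\ell$ dominates the Poisson integral, in that half-strip, of its values on the slit. As $\ell\to\infty$, these integrals increase to $2fy$ and $y(T-2f)/(T-1)$. The limit of (13) is thus at least
$$(1-\alpha)+\Big(1-\frac\alpha{T-1}\Big)>1 .$$
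This proves the lemma. ∎

From now on $\Delta(0)=1$. For real $|f|\leq T/2$, we then have $h=1$ on the passband and on $\frac12<|f|<f_+$, and $h=0$ elsewhere.

*3) Relations across the slits.* Since $\partial_y\operatorname{Im}H=-v$, we have $\operatorname{Im}H=2\pi\kappa$ on the slit at $\frac12$. By reflection, $\lambda$ maps $\Sigma$ onto $(-\frac12,\frac12)\times(0,M)$. For $s$ on that slit, symmetry gives
$$H^\pm(s)=H^\mp(s-1)+\mathrm j4\pi\kappa,\qquad\lambda^\pm(s)=\lambda^\mp(s-1)+1. \tag{14}$$
Gluing the slits crosswise thus produces the annulus $\{0<\operatorname{Im}\lambda<M\}/\mathbb Z$.

We need a mean value property. Let $\Phi$ be holomorphic on $\Sigma$ and continuous up to each side of the slits. If $\Phi(s)+\Phi(s-1)$ has no jump across the slit at $\frac12$, then
$$\frac1T\int_0^T\Phi(f+\mathrm jy)\,\mathrm df=\Phi(\infty),\qquad y>0. \tag{15}$$
Indeed, the derivative of the integral in $y$ is $-\mathrm j$ times the sum of the two jumps of $\Phi$. Applying (15) to $H$ and $\lambda$ gives
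$$h(\infty)=1/T,\qquad\lambda(\infty)=\mathrm j\beta M,\qquad\beta\triangleq1-1/T. \tag{16}$$

*4) The gap between the aliases.* For $|f-\frac12|\le\eta$, off the slit, set
$$\Gamma(s)\triangleq H(s)-H(s-1)-\mathrm j4\pi\kappa,\qquad g\triangleq\operatorname{Re}\Gamma .$$
Since $\Gamma(1-s^*)=-\Gamma(s)^*$, it suffices to describe the left half, $f<\frac12$.

There $g_f=-v(s)-v(1-s^*)$, which is negative in the interior. On the slit, $\Gamma^-=-\Delta$. Above it, $\Gamma$ is imaginary with negative imaginary part. On the real axis, $g=1$ for $f<f_-$ and $g=-1$ for $f>f_-$.

For $0<y<\ell$, the integral $\int_{1/2-\eta}^{1/2}g\,\mathrm df$ has second derivative $g_f(\frac12-\eta+\mathrm jy)\le0$. It equals $\eta-\alpha>0$ at $y=0$ and is positive at $y=\ell$. It is therefore positive in between, and so is $g(\frac12-\eta+\mathrm jy)$.

Consequently, the zeros of $g$ in the open left half form one curve from $f_-$ to $s_*$. This curve, its mirror image and $\bar I$ bound a compact set $\mathcal L$. It contains the slit and lies in $|f-\frac12|<\eta$.

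Integrating $\Gamma'$, whose real part is negative, along segments from $s_*$ shows that $\Gamma$ vanishes only at $s_*$. By (14) and step 1, near $s_*$ it equals $(s-s_*)^{3/2}$ times a zero-free holomorphic function.

For $t>0$, define
$$\vartheta\triangleq\mathrm jt\Gamma/2,\qquad\xi\triangleq(3\vartheta/2)^{2/3},$$
with arguments equal to zero above $s_*$ and continuous off the slit. Then $\operatorname{Im}\vartheta=tg/2$. In the left half:

- $0<\arg\vartheta<\pi$ outside $\mathcal L$.
- $\pi<\arg\vartheta<2\pi$ where $g<0$, with the value $3\pi/2$ on the slit.
- $\arg\vartheta\to\pi$ at $f_-$, because there $\Gamma=-\frac{2\mathrm j}\pi\ln(s-f_-)+O(1)$.

In particular, $\xi$ is holomorphic across the slit and has a simple zero at $s_*$.

### B. Construction of the predictor

We treat a class of quadratic forms that is closed under inversion. Let $c\triangleq\mathrm e^{\mathrm j2\pi\tau}$ and $|p|^2\triangleq|p_1|^2+|p_2|^2$. Let $\omega_1$ be a measurable weight on the passband and $I$, and $\omega_0$ one on $I$ and the stopband, both between positive constants. Define
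$$\begin{aligned}Q(A)\triangleq{}&K\int_{\rm pass}\omega_1|A|^2+\int_{\rm stop}\omega_0|A|^2+K\int_I\frac{\omega_1}{|p|^2}\big|p_1A(f)+cp_2A(f-1)\big|^2\\&+\int_I\frac{\omega_0}{|p|^2}\big|(cp_2)^*A(f)-p_1^*A(f-1)\big|^2,\end{aligned} \tag{17}$$
$$\mathcal E(\tau)\triangleq\inf_{A(\infty)=1}\frac{Q(A)}T,\qquad\mathcal G\triangleq K^{1/T}\exp\frac1T\Big(\int\ln\omega_1+\int\ln\omega_0\Big).$$

**Proposition 1** *(Achievability).* Assume (5), and let $p_1,p_2$ be as in Section II-C. There is a constant $u_*$ such that, uniformly in $\tau$ as $K\to\infty$,
$$\mathcal E(\tau)\le\mathcal G\,R(\tau+\kappa\ln K+u_*)\,\big(1+o(1)\big).$$

*Proof:* Set $t\triangleq\frac12\ln K$ and fix $\delta>0$. Implied constants may depend on $\delta$, but not on $t$ or $\tau$.

*1) An amplitude.* Define a scalar weight $W$, equal to $\omega_1$ on the passband and to $\omega_0$ on the stopband. On the transition bands, let
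$$\big(W(f),W(f-1)\big)\triangleq\begin{cases}\big(\omega_0|p|^2/|p_2|^2,\ \omega_1|p_2|^2/|p|^2\big),&f_-<f<\frac12,\\ \big(\omega_1|p_1|^2/|p|^2,\ \omega_0|p|^2/|p_1|^2\big),&\frac12<f<f_+.\end{cases}$$
Then $\int_0^T\ln W=\int\ln\omega_1+\int\ln\omega_0$.

Let $Z$ be a polynomial in $\mathrm e^{\mathrm j2\pi\lambda}$ whose only zeros are at $s=f_-$ and $s=f_+-1$. Their orders are those of $p_2$ at $f_-$ and of $p_1$ at $f_+$, possibly zero. Then $|Z|W^{1/2}$ is bounded on the real axis.

As a function of $\lambda$, $\ln(p_2/p_1)$ is holomorphic near the closed right side of the rectangle. Take its periodic Cauchy integral over a slightly longer segment. This gives a function $L$, holomorphic near the closed rectangle, with $L(\lambda)-L(\lambda-1)=\ln(p_2/p_1)$ on that side.

Next, solve the Dirichlet problem on the annulus with the bounded data
$$\ln\frac{\min(W^{-1/2},|Z|/\delta)}{|Z\mathrm e^L|},$$
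and let $O$ be the exponential of its holomorphic completion. Under $\lambda\mapsto\lambda+1$, it is multiplied by a unimodular constant $\gamma_\delta$.

The product $N\triangleq Z\mathrm e^LO$ is zero-free on $\Sigma$, with $|N|\asymp|Z|$. It satisfies
$$\begin{aligned}p_1N^\pm(s)&=\gamma_\delta\,p_2N^\mp(s-1)&&\text{on the slit},\\ |N|&=\min(W^{-1/2},|Z|/\delta)&&\text{on the real axis}.\end{aligned} \tag{18}$$

As $\delta\to0$, the boundary data converge in $L^1$. The argument of $\gamma_\delta$ is the difference of their two boundary means divided by $M$, so $\gamma_\delta$ converges. The product $N(s)N(s-1)$ has no jump. Hence (15) applies to $\ln N$, and
$$|N(\infty)|^2\longrightarrow\exp\Big(-\frac1T\int_0^T\ln W\Big)\qquad(\delta\to0). \tag{19}$$

*2) A half-order differential.* Let $w\triangleq\mathrm e^{\mathrm j2\pi s/T}$ and $D\triangleq(\lambda'(s)/w)^{1/2}$. This function is holomorphic and zero-free on $\Sigma$. Away from the tips of the slits, $|D|\asymp1$. Near $s_*$, it is $(s-s_*)^{-1/4}$ times a zero-free holomorphic function of $(s-s_*)^{1/2}$.

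By (14), there is a unimodular constant $\gamma$ with
$$D^\pm(s)=\pm\gamma D^\mp(s-1). \tag{20}$$
The two signs are opposite because $D$ changes sign after two turns around $s_*$.

To find $D(\infty)$, put $q\triangleq\mathrm e^{-4\pi M}$ and $[r]\triangleq\prod_{k\ge0}(1-rq^k)(1-q^{k+1}/r)$. The function $-\ln|w|$ is Green's function of the annulus with pole $\mathrm j\beta M$. Therefore, with $r=\mathrm e^{\mathrm j2\pi\lambda}$,
$$|w|=q^{\beta/2}|r|^{-\beta}\,\big|[rq^{-\beta/2}]\big/[rq^{\beta/2}]\big| .$$
Indeed, the right side has the required zero and equals one on $|r|=1$ and $|r|=q^{1/2}$. Differentiating at the zero yields
$$|D(\infty)|^2=\frac1{TC},\qquad C\triangleq\frac{q^{\beta(1-\beta)/2}}{[q^\beta]}\prod_{k\ge1}(1-q^k)^2. \tag{21}$$

*3) The global approximation.* Define $E\triangleq\mathrm e^{-tH}ND$, and choose $\nu\in[0,1)$ with
$$\mathrm e^{\mathrm j2\pi\nu}=\frac{c\,\mathrm e^{\mathrm j2\pi\kappa\ln K}}{\gamma\gamma_\delta}. \tag{22}$$
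Let $\sigma$ be any bounded continuous function on $0\le\operatorname{Im}\lambda\le M$ with $\sigma(\lambda+1)=\mathrm e^{\mathrm j2\pi\nu}\sigma(\lambda)$. We also regard it as a function of $s$, and set
$$\psi_1\triangleq p_1(s)\,(E\sigma)(s),\qquad\psi_2\triangleq cp_2(s)\,(E\sigma)(s-1).$$
By (14), (18) and (20),
$$\psi_1^+=\psi_2^-,\qquad\psi_2^+=-\psi_1^-. \tag{23}$$

Our first choice of $\sigma$ is the normalized Szegö kernel
$$\sigma_0\triangleq\frac1{k_\nu}\sum_{l\in\mathbb Z}\frac{q^{\beta(l+\nu)/2}\,\mathrm e^{\mathrm j2\pi(l+\nu)\lambda}}{1+q^{l+\nu}},\qquad k_\nu\triangleq\sum_{l\in\mathbb Z}\frac{q^{\beta(l+\nu)}}{1+q^{l+\nu}} .$$
It is bounded uniformly in $\nu$ and equals one at $s=\infty$. By orthogonality, the integral of $|\sigma_0|^2|\mathrm d\lambda|$ over the two boundary circles is $1/k_\nu$.

We use Kronecker's case of Ramanujan's summation and the triple product identity [14]:
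$$\sum_{l\in\mathbb Z}\frac{r^l}{1-aq^l}=\frac{[ar]}{[a][r]}\prod_{k\ge1}(1-q^k)^2\qquad(q<|r|<1),$$
$$[-r]\prod_{k\ge1}(1-q^k)=\sum_{l\in\mathbb Z}q^{l(l-1)/2}r^l .$$
Taking $a=-q^\nu$ and $r=q^\beta$ in the first, and then applying the second, gives
$$k_\nu=C\,\frac{\Theta(\nu-\frac12+\beta)}{\Theta(\nu-\frac12)}=\frac C{R(\nu-\frac12)}. \tag{24}$$

*4) Removing the slits.* Let
$$Y_{1,2}(\xi)\triangleq2\sqrt\pi\,\mathrm e^{\mp\mathrm j\pi/3}\operatorname{Ai}(\mathrm e^{\mp\mathrm j\pi/3}\xi),\qquad\hat Y_{1,2}\triangleq\mathrm e^{\mp\mathrm j\pi/4}\xi^{-1/4}\mathrm e^{\pm\mathrm j\vartheta},$$
so that $Y_1+Y_2=2\sqrt\pi\operatorname{Ai}(-\xi)$. The pair $(\hat Y_1,\hat Y_2)$ satisfies (23), and $\xi^{1/2}$ changes sign across the slit.

Define $c_1,c_2$ and $X_1,X_2$ by
$$\psi_{1,2}=\hat Y_{1,2}\,(c_1\pm\mathrm j\xi^{1/2}c_2),\qquad X_k\triangleq c_1Y_k(\xi)+c_2Y_k'(\xi).$$
The coefficients $c_1,c_2$ have no jump across the slit, and grow at most as $|s-s_*|^{-1/2}$ at its tip. So $X_1,X_2$ are holomorphic near the slit, including $s_*$, whenever $\sigma$ is holomorphic near $\operatorname{Re}\lambda=\frac12$.

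Choose a neighborhood $\mathcal N$ of $\mathcal L$ in the closed upper half-plane. We take its closure compact, contained in $|f-\frac12|<\eta$, and free of zeros of $p_1p_2$ other than $f_\pm$. The sets $\mathcal N$ and $\mathcal N-1$ are disjoint on the cylinder. On $\mathcal N$,
$$|p_1N(s)|\asymp|p_2N(s-1)|\asymp|p_1p_2|,$$
and hence
$$\frac{|p_1E(s)|}{|p_2E(s-1)|}\asymp\mathrm e^{-tg}=\frac{|\hat Y_1|}{|\hat Y_2|}. \tag{25}$$

Let $0\le\chi\le1$ be a smooth cutoff supported in $\mathcal N$ and equal to one near $\mathcal L$. Let $\mathcal Z$ be the closure of $\{0<\chi<1\}$. For $s\in\mathcal N$, define
$$A(s)\triangleq\frac{\chi X_1+(1-\chi)\psi_1}{p_1},\qquad A(s-1)\triangleq\frac{\chi X_2+(1-\chi)\psi_2}{cp_2}, \tag{26}$$
and put $A\triangleq E\sigma$ elsewhere.

Write $Y\simeq\hat Y_{1,2}$ when
$$Y=\hat Y_{1,2}\big(1+O(1/t)\big),\qquad Y'=\pm\mathrm j\xi^{1/2}\hat Y_{1,2}\big(1+O(1/t)\big).$$
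The expansions of $\operatorname{Ai}$ and $\operatorname{Ai}'$ hold uniformly on closed subsectors of $|\arg|<\pi$ [15, §9.7]. The arguments found in Appendix A therefore give:

- (a) On $\mathcal Z$, $Y_1\simeq\hat Y_1$ and $Y_2\simeq\hat Y_2$. There $|\vartheta|\asymp t$, and $\arg\xi$ stays in a compact subset of $(-2\pi/3,2\pi/3)$.
- (b) At the real points of $\mathcal N$ with $f<\frac12$, and in a half-disc around $f_-$, $Y_1\simeq\hat Y_1$ and $Y_1+Y_2\simeq\hat Y_2$. There $|\vartheta|\ge t/2$, and $\arg\xi$ stays in a compact subset of $(0,4\pi/3)$. For $f>\frac12$, the same holds with the indices exchanged and $f_+$ in place of $f_-$.

*5) Making $A$ holomorphic.* For bounded $\varphi$ supported on $\mathcal Z\cup(\mathcal Z-1)$, let $\mathcal T\varphi$ solve $\bar\partial_s\mathcal T\varphi=\varphi$ on the annulus, with multiplier $\mathrm e^{\mathrm j2\pi\nu}$. We take the Cauchy transform in the variable $\mathrm e^{\mathrm j2\pi\lambda}$, conjugated by multiplication with $\mathrm e^{\mathrm j2\pi\nu\lambda}$. It is continuous on the closed annulus, and $\|\mathcal T\varphi\|_\infty=O(\|\varphi\|_\infty)$.

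Take $\sigma=\sigma_0+\mathcal T\varphi$. Then $A$ is holomorphic off $\mathcal Z\cup(\mathcal Z-1)$. Let boldface vectors stack the values at $s$ and $s-1$. By (a) and (25), near $\mathcal Z$,
$$\mathbf A=\operatorname{Diag}\big(E(s),E(s-1)\big)(\mathbf I+\chi\mathbf C_t)\boldsymbol\sigma,$$
where $\mathbf C_t=O(1/t)$ is a holomorphic matrix that does not depend on $\sigma$. Thus $\bar\partial A=0$ is equivalent to
$$(\mathbf I+\chi\mathbf C_t)\boldsymbol\varphi+(\bar\partial\chi)\,\mathbf C_t\,(\boldsymbol\sigma_0+\mathcal T\boldsymbol\varphi)=0\quad\text{on }\mathcal Z .$$
For large $t$, a Neumann series in $L^\infty(\mathcal Z)$ solves this equation with $\varphi=O(1/t)$.

By Weyl's lemma, $A$ is holomorphic on the whole half-cylinder, and $\sigma=\sigma_0+O(1/t)$. For fixed $t$, (b) bounds $X_1,X_2$ by a multiple of $|p_1p_2|$ near $f_\pm$. So $A$ is bounded and belongs to $H^2$.

*6) The error of this filter.* At the real points of $\mathcal N$ with $f<\frac12$, (b) and (25) give
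$$\begin{aligned}X_1&=p_1E(f)\big(\sigma_0(f)+O(1/t)\big),\\ X_1+X_2&=cp_2E(f-1)\big(\sigma_0(f-1)+O(1/t)\big).\end{aligned} \tag{27}$$

If $f<f_-$, the first envelope in (27) is smaller than the second by a factor of order $\mathrm e^{-t}$. Hence $A=E\,(\sigma_0+O(1/t))$ at both $f$ and $f-1$.

If $f_-<f<\frac12$, the second envelope is the smaller one by that factor. The two combinations in (17) are $X_1+X_2$ and
$$\frac{|p|^2X_1-|p_1|^2(X_1+X_2)}{cp_1p_2}=\frac{|p|^2}{cp_2}E(f)\big(\sigma_0(f)+O(1/t)\big).$$

The case $f>\frac12$ is symmetric. In every case we recover the weight $K^hW$, so
$$Q(A)=\int_0^TK^hW|E|^2\,\big|\sigma_0+O(1/t)\big|^2\mathrm df\le\frac1{k_\nu}+O(1/t).$$
The inequality uses $|E|^2=K^{-h}|N|^2|\lambda'|$ and $W|N|^2\le1$.

By (16) and (21),
$$|A(\infty)|^2=\frac{K^{-1/T}|N(\infty)|^2}{TC}\big(1+O(1/t)\big).$$
Normalizing $A$ and using (24), we obtain
$$\mathcal E(\tau)\le\frac{K^{1/T}}{|N(\infty)|^2}\,R(\nu-\tfrac12)\big(1+O(1/t)\big).$$

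By (22), $\nu-\frac12\equiv\tau+\kappa\ln K+u_\delta$ modulo one, where $u_\delta$ has a limit $u_*$ as $\delta\to0$. Let first $K\to\infty$ and then $\delta\to0$. The claim follows from (19) and the uniform continuity of $\ln R$. ∎

### C. Proof of Theorem 1

Take $\omega_1=m$, $\omega_0=1$ and $\tau=\tau_n$. The form in (2) is (17) with $Km$ replaced by $1+Km$. Since $m$ is bounded below,
$$\frac{e(n)}G=\frac{\mathcal E(\tau_n)}{\mathcal G}\big(1+O(1/K)\big).$$
It remains to match Proposition 1 from below.

Write $Q(A)=\langle\mathcal QA,A\rangle$ in $L^2(0,T)$. If $A,\tilde A\in H^2$ both equal one at $\infty$, then $\int_0^TA\tilde A\,\mathrm df=T$. The Cauchy-Schwarz inequality gives
$$T^2\le Q(A)\,\langle\mathcal Q^{-1}\tilde A^*,\tilde A^*\rangle. \tag{28}$$

The two combinations in (17), divided by $|p|$, are orthonormal coordinates. So $K\langle\mathcal Q^{-1}\tilde A^*,\tilde A^*\rangle$ has weight $K/\omega_0$ on the stopband and on
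$$\big(p_1\tilde A(f-1)-cp_2\tilde A(f)\big)/|p|.$$
It has weight $1/\omega_1$ on the passband and on the orthogonal combination.

Center the frequency axis on the stopband and divide it by $T-1$. This form then becomes an instance of (17), with
$$T'=\frac T{T-1},\qquad\alpha'=\frac\alpha{T-1},\qquad\eta'=\frac\eta{T-1},\qquad\tau'=\tau+\frac12 .$$
The functions $p_1,p_2$ are rescaled about $\frac12$, and the weights are $\omega_1'=1/\omega_0$ and $\omega_0'=1/\omega_1$. All hypotheses are preserved, and $\mathcal G'=K/\mathcal G$.

Inequality (28) now reads $\mathcal E\mathcal E'\ge K$. Applying Proposition 1 to both problems gives, uniformly in $\tau$,
$$\frac{1-o(1)}{\tilde R(\tau+\tilde\phi_K)}\le\frac{\mathcal E(\tau)}{\mathcal G}\le R(\tau+\phi_K)\big(1+o(1)\big). \tag{29}$$
Here $\phi_K=\kappa\ln K+u_*$, while $\tilde R$ and $\tilde\phi_K$ are the corresponding quantities for the second problem.

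Consider the function $\ln R(\tau+\phi_K)+\ln\tilde R(\tau+\tilde\phi_K)$. By (29), it is at least $-o(1)$. By (7), its integral over a period in $\tau$ is zero. It therefore tends to zero in $L^1$. Its Lipschitz constant is bounded independently of $K$, so it tends to zero uniformly. The two bounds in (29) thus agree asymptotically, which proves (8). ∎

### D. Proof of Theorem 2

Let $\gamma\triangleq\mathrm j\mathrm e^{\mathrm j2\pi\tau_n}$, and define the $P$-periodic functions
$$V(s)\triangleq\tfrac12(1+\mathrm e^{\mathrm j\pi s})A(s),\qquad Y(s)\triangleq V(s)+\gamma V(s-1).$$
The form in (2) is $Q(A)=\int_0^P|A|^2+K\int_0^1|Y|^2$, and $Y(\infty)=\frac12(1+\gamma)A(\infty)$. Also,
$$|1+\gamma|^2=4\sin^2\pi(\tau_n-\tfrac14),\qquad|1-\gamma^P|=|2\sin\pi(n_0-\tfrac P4)| .$$

*1) The exceptional phase.* If $\gamma^P=1$, one instant per cycle has $\gamma=-1$. There $A=1-\mathrm e^{\mathrm j\pi s}$ gives $Y=0$, so $e(n)\le2/\mathrm{SNR}$. By (4), the other $P-1$ errors have geometric mean at least $\mathrm{SNR}^{-1}((1+K)/2)^{1/(P-1)}$. Since $G=\mathrm{SNR}^{-1}(1+K)^{1/P}$, the last claim follows.

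*2) The other phases.* Let $\gamma^P\ne1$. For $0<f<1$, the vector $(Y(f+k))_{k=0}^{P-1}$ equals $\mathbf M(f)(A(f+k))_{k=0}^{P-1}$. The matrix $\mathbf M$ is the product of a circulant matrix and a diagonal one. Its row $0$ has unit norm, and
$$\|\mathbf M\|\le2,\qquad\|\mathbf M^{-1}\|=O(1/\sin\pi f),$$
$$\int_0^1\ln|\det\mathbf M|^2\,\mathrm df=\ln|1-\gamma^P|^2-P\ln4 .$$
Let $\mathbf W$ be $(\mathbf M\mathbf M^{\mathrm H})^{-1}$ with row and column $0$ deleted. Then $\mathbf W\succeq\frac14\mathbf I$, and the cofactor formula gives $\det\mathbf W=|\det\mathbf M|^{-2}$.

Let $O$ be the outer function with $|O|^2=K$ on $(0,1)$ and $|O|=1$ on $(1,P)$. On the latter interval $O=\mathrm e^{\mathrm jt\phi}$, where $t=\frac12\ln K$ and $\phi'(f)$ is a nonzero multiple of
$$\big(\cos(\pi/P)-\cos(\pi(2f-1)/P)\big)^{-1}.$$
For $f\ne\frac12$, the numbers $\phi'(f+k)$, $1\le k<P$, are distinct. We may thus factor $\mathbf W^{-1}=\mathbf L\mathbf L^{\mathrm H}$, with $L_{kl}=0$ unless $k=l$ or $\phi'(f+k)>\phi'(f+l)$. The matrix $\mathbf L$ is bounded.

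Let $N$ be the outer function with $|N|=1$ on $(0,1)$ and $|N(f+k)|=|L_{kk}(f)|$. Adjust the phases of the columns so that $L_{kk}=N(f+k)$. The determinant formulas give
$$|N(\infty)|^2=\tfrac14|1-\gamma^P|^{2/P}.$$

Define $X\triangleq N$ on $(0,1)$, and
$$X(f+k)\triangleq\sum_lL_{kl}(f)\,\mathrm e^{\mathrm jt(\phi(f+k)-\phi(f+l))},\qquad1\le k<P .$$
Each term of $X-N$ has a fixed amplitude in $L^2$ and a strictly increasing phase. Its projection on the nonpositive Fourier indices tends to zero in $L^2$. To see this, approximate the amplitude by a smooth one supported away from the multiples of $\frac12$. Integration by parts then bounds the coefficient of index $i\le0$ by $O(1/(t+|i|))$.

Hence the projection $X_+$ of $X$ on $H^2$ satisfies $\|X_+-X\|_2\to0$ and $X_+(\infty)\to N(\infty)$.

Let $\mu$ be the outer function of period one with modulus $\min(1,|\sin\pi f|/\delta)$, and take $Y=\mu X_+/O$. The corresponding $V$ is a finite combination of integer translates of $Y$. Since $\mu/(1+\mathrm e^{\mathrm j\pi s})$ is bounded, $A$ belongs to $H^2$.

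The matrix $\mu\mathbf M^{-1}$ is bounded. Replacing $X_+$ by $X$ therefore changes $Q(A)$ by $o(1)$. So does discarding the entry $k=0$, of norm $O(K^{-1/2})$, from the noise term. Since $\mathbf L^{\mathrm H}\mathbf W\mathbf L=\mathbf I$,
$$Q(A)\le1+(P-1)+o(1),$$
$$|Y(\infty)|^2=K^{-1/P}|\mu(\infty)|^2\big(|N(\infty)|^2+o(1)\big).$$
Normalize $A$, let $K\to\infty$, and then let $\delta\to0$. This yields
$$\limsup\frac{e(n)}G\le\frac{|1+\gamma|^2}{|1-\gamma^P|^{2/P}} .$$

The product of the right sides over a cycle is one. By (4), so is the product of the ratios $e(n)/G$. Each ratio must therefore converge to its upper bound. Averaging over the cycle gives (10). ∎
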